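\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator{\st}{subject\; to}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title[Stability in Cooperative Polynomial Games]{A Trichotomy for the Cost of Stability in Cooperative Polynomial Games with Team Formation}
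\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far from balanced a cooperative polynomial game can be. In the games considered, $n$ players choose actions from compact sets, the profit of a team is a polynomial in the actions of its members, and a coalition may split into teams. The cost of stability is the least total payment that satisfies every coalition, divided by the worth of the grand coalition. Suppose that positive interactions involve at most $p\geq2$ players and negative interactions involve at least $m$ players. We prove that the worst case over all $n$ is of order $pm/(m-p)$ if $m>p$. For fixed $p$ and $m$, the worst case is of order $(\log n)^{p-1}$ if $m=p$, and of order $\sqrt n$ if $m<p$. In the critical case $m=p$, the number of players can be replaced by the chromatic number of the graph of negative interactions of order $p$. No convexity and no bound on the coefficients are assumed, and all lower bounds hold with binary actions. In particular, induced subgraph games with weights of both signs and coalition structures have worst-case cost of stability $\Theta(\log n)$. For finite action sets, stable payments are read from the dual of one moment relaxation. When $m\geq p$, they achieve the above bounds in $p$, $m$, and $n$ relative to a relaxed value of the grand coalition.
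\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Duality is the main source of stable allocations in optimization games. \citet{Owen75} showed that shadow prices give a core allocation in linear production. For many combinatorial models, the core is nonempty exactly when a linear relaxation has no integrality gap \citep{DIN99,GS04}. Recently, \citet{MP26} carried the dual approach over to conic programming. Their framework also contains two nonconvex classes. For mixed-binary quadratic games, they obtain a core allocation when the optimal copositive prices satisfy an additional condition. Polynomial games are introduced as an example and proposed as a subject for further work.

In these nonconvex classes the core is often empty, so the relevant question is how much is missing. The usual measure is the \emph{cost of stability}, the factor by which the worth of the grand coalition must be increased before a stable allocation exists. For superadditive games with $n$ players its worst case is of order $\sqrt n$ \citep{BEM09}. A polynomial of bounded degree only lets a few players interact at a time, and one would like to know when this forces a better bound.

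We answer this question for polynomial games in which a coalition may organize itself into independent teams. Among the classes defined by the orders of the positive and the negative interactions, exactly three behaviors occur. If every negative interaction involves more players than every positive one, the cost of stability is bounded independently of $n$. If a negative interaction may involve fewer players than a positive one, the worst case is as bad as for arbitrary superadditive games. On the boundary, where terms of the same order have both signs, it is a power of $\log n$.

Earlier results rely on other kinds of structure. \citet{BLV15} bound the cost of stability through parameters of a graph in which viable coalitions must be connected. \citet{DFL26} characterize exact and approximate cores for a class of nonlinear optimization games by means of a linear relaxation. \citet{GT26} give compact formulations of the core for games of bounded degree under strong monotonicity assumptions. In combinatorial auctions, \citet{FFI15} bound the corresponding integrality gap for maxima of polynomials with nonnegative coefficients. The closest analogue of our logarithmic case is the Grothendieck inequality for quadratic forms over $\{-1,1\}^n$ \citep{NRT99,CW04,AMMN06}. That inequality compares the optimum with a tractable relaxation. No such route is available here, since the worth of the grand coalition is NP-hard to approximate within $n^{1-\varepsilon}$ already in the quadratic case (Remark~\ref{rem:hard}).

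\subsection*{Contributions and Organization}

Let positive interactions have order at most $p\geq 2$, and negative ones order at least $m$. The paper makes three contributions:
\begin{enumerate}[label=(\roman*)]
\item a \textbf{classification}: the worst-case cost of stability is of order $pm/(m-p)$, $(\log n)^{p-1}$, or $\sqrt n$, according to whether $m>p$, $m=p$, or $m<p$ (over all $n$ in the first case, and for fixed $p,m$ in the other two);
\item a \textbf{structural} bound for $m=p$, of order $(\log q)^{p-1}$ for any number of players, when the graph of negative interactions of order $p$ is $q$-colorable; and
\item a \textbf{conic} rule for finite action sets, which obtains stable payments from one semidefinite program and, for $m\geq p$, achieves the bounds in (i) relative to a moment relaxation of the same level.
\end{enumerate}

Section~\ref{sec:games} defines the games and states the classification. Section~\ref{sec:upper} derives the upper bounds and the conic rule. Section~\ref{sec:conflict} treats conflict graphs of small chromatic number. Section~\ref{sec:lower} constructs games that attain the three orders, and Section~\ref{sec:conclusion} concludes.

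\section{Cooperative Polynomial Games}\label{sec:games}

Let $N$ be a set of $n\geq2$ players. Player $i$ has a compact set of \emph{actions} $X_i$ in a Euclidean space. It contains the action $0$, which stands for not participating. A \emph{profile} is a point $x\in X:=\prod_iX_i$, and its \emph{team} is $\supp(x):=\{i:x_i\neq0\}$. For $S\subseteq N$, the profile $x^S$ agrees with $x$ on $S$ and is $0$ elsewhere. We write $[k]:=\{1,\ldots,k\}$ and $z(S):=\sum_{i\in S}z_i$.

\begin{definition}[Polynomial game]\label{def:game}
Let $f$ be a polynomial with $f(0)=0$. A \emph{plan} for $S\subseteq N$ is a family of profiles $x^1,\ldots,x^k$ whose teams are pairwise disjoint subsets of $S$. The \emph{polynomial game} $(N,\nu)$ generated by $f$ is
\begin{equation}\tag{PG}
\nu(S):=\max\Big\{\sum_{j}f(x^j)\;:\;(x^j)_j\text{ is a plan for }S\Big\}.
\end{equation}
The game is \emph{binary} if $X_i=\{0,1\}$ for all $i$. We always assume $\nu(N)>0$.
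\end{definition}

This is the profit form of the polynomial games of \citet{MP26}, with two changes: the action sets are compact, and coalitions may split, as in games with coalition structures \citep{AD74}. The second change is essential. If splitting were forbidden, the binary game with $f=\sum_ix_i-\sum_{i<j}x_ix_j$ would give worth $1$ to every nonempty coalition, and stability would require a total payment of $n$.

\subsection*{Cost of stability}
A vector $z\in\R^N$ is \emph{stable} if $z(S)\geq\nu(S)$ for all $S\subseteq N$. Equivalently, $z\geq0$ and $z(\supp(x))\geq f(x)$ for all $x\in X$. The \emph{cost of stability} is
\begin{equation}\tag{CoS}
\Gamma(\nu):=\min\{z(N)/\nu(N)\;:\;z\text{ is stable}\}.
\end{equation}
The core is nonempty if and only if $\Gamma(\nu)=1$. In general, $1/\Gamma(\nu)$ is the largest fraction of its worth that an efficient allocation can guarantee to every coalition. A \emph{fractional packing} is a finite family of weights $\lambda_x\geq0$ on profiles such that $\sum_{x:\,x_i\neq0}\lambda_x\leq1$ for all $i$. Adding the stability constraints with these weights gives
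\begin{equation}\label{eq:packing}
\Gamma(\nu)\,\nu(N)\geq\sum_x\lambda_xf(x).
\end{equation}

\subsection*{Interactions and types}
For nonempty $T\subseteq N$, the \emph{interaction} of $T$ is
$$f_T(x):=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f(x^S),$$
and $|T|$ is its \emph{order}. It collects the monomials of $f$ that involve exactly the players of $T$. Thus $f=\sum_Tf_T$, and $f_T(x)=0$ unless $T\subseteq\supp(x)$. In the binary case, the coefficients of the $f_T$ are the Harsanyi dividends of the set function $f$.

\begin{definition}[Type]
A polynomial game has \emph{type} $(p,m)$ if $f_T\leq0$ on $X$ whenever $|T|>p$, and $f_T\geq0$ on $X$ whenever $|T|<m$. We denote by $\Gamma_n(p,m)$ the supremum of $\Gamma(\nu)$ over the games of type $(p,m)$ with $n$ players.
\end{definition}

If $p=1$, the vector $z_i=\nu(\{i\})$ lies in the core. The main result covers all the remaining types.

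\begin{theorem}\label{th:main}
Let $p\geq2$ and $m\geq1$.
\begin{enumerate}[label=\roman*)]
\item If $m>p$, then
$$\frac1{240}\cdot\frac{pm}{m-p}\;\leq\;\sup_n\Gamma_n(p,m)\;\leq\;2e\cdot\frac{pm}{m-p}.$$
\item If $m=p$, there are constants $c_p,C_p>0$ such that, for all $n\geq 2$,
$$c_p(\log n)^{p-1}\leq\Gamma_n(p,p)\leq C_p(\log n)^{p-1}.$$
\item If $m<p$ and $n\geq13m$, then
$$\tfrac12\big\lfloor\sqrt{2n/m}\big\rfloor\leq\Gamma_n(p,m)\leq2\sqrt n.$$
\end{enumerate}
All three lower bounds hold for binary games.
\end{theorem}

Table~\ref{tab:main} locates the parts of the proof. From now on \emph{the action sets are finite}. This loses no generality: keeping only $0$ and the actions used by one optimal plan for each coalition preserves $\nu$ and all sign conditions on the interactions.

\begin{table}[ht]
\footnotesize
\renewcommand{\arraystretch}{1.4}
\centering
\caption{The three cases of Theorem~\ref{th:main}.\label{tab:main}}
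\begin{tabular}{llll}
\toprule
\textbf{Type} & \textbf{Worst-case order} & \textbf{Upper bound} & \textbf{Lower bound}\\\midrule
$m>p$ & $pm/(m-p)$ & Theorem~\ref{th:conic} & Proposition~\ref{prop:const}\\
$m=p$ & $(\log n)^{p-1}$ & Theorems~\ref{th:conic} and~\ref{th:conflict} & Proposition~\ref{prop:log}\\
$m<p$ & $\sqrt n$ & Lemma~\ref{lem:sqrt} & Proposition~\ref{prop:sqrt}\\\bottomrule
\end{tabular}
\end{table}

\begin{example}[Binary quadratic games]
Let $f=\sum_ic_ix_i+\sum_{i<j}w_{ij}x_ix_j$ on $\{0,1\}^N$, with arbitrary real weights $w_{ij}$. For $c=0$ this is the induced subgraph game of \citet{DP94} with coalition structures. If $c\geq0$, the game has type $(2,2)$ and the worst case is $\Theta(\log n)$. The lower bound is attained with $c=0$. If participation costs $c_i<0$ are allowed, the type is $(2,1)$ and the worst case rises to $\Theta(\sqrt n)$.
\end{example}

\section{Stability from Conic Duality}\label{sec:upper}

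Let $\PP_r$ be the span of the functions on $X$ that depend on at most $r$ players. Let $\Sigma_r\subset\PP_{2r}$ be the cone of sums of squares of elements of $\PP_r$, and let $\M_r:=\Sigma_r^*$ be the moment cone \citep{Las01}. Throughout, the \emph{level} $r$ is at least the largest order of a nonzero interaction. If $|T|\leq r$, each $y\in\M_r$ acts on functions of $(x_i)_{i\in T}$ as a nonnegative measure, because an indicator function is its own square. In particular, $\M_n$ is the cone of nonnegative measures on $X$.

We treat the participation $s_i(x):=\mathbf 1[x_i\neq0]$ of a player as a resource, and consider the primal-dual pair
\begin{align}
\maximize\quad & y(f) & \st\quad & y(1)=n,\quad y(s_i)\leq1\ \ \forall i\in N,\quad y\in\M_r;\tag{PG-P}\label{eq:P}\\
\minimize\quad & n\alpha+u(N) & \st\quad & \alpha+\sum_{i\in N}u_is_i-f\in\Sigma_r,\quad u\geq0.\tag{PG-D}\label{eq:D}
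\end{align}
These are semidefinite programs of size $(\sum_i|X_i|)^{O(r)}$. Let $\Phi_r$ be the optimal value of \eqref{eq:P}.

\begin{lemma}\label{lem:dual}
Problem \eqref{eq:D} has an optimal solution $(\alpha^\star,u^\star)$, and $z_i:=\alpha^\star+u_i^\star$ defines a stable vector with $z(N)=\Phi_r$. Moreover, $\Phi_n=\Gamma(\nu)\nu(N)$.
\end{lemma}

\begin{proof}
In a basis of $\PP_r$, the cone $\Sigma_r$ is the image of a semidefinite cone under a linear map that annihilates no nonzero element of that cone. Hence $\Sigma_r$ is closed. Take a distribution of full support on $X$ with $\Pr(x_i\neq0)<1/n$ for all $i$. Then $n$ times its expectation is a Slater point of \eqref{eq:P}. Also, $\Phi_r$ is finite, since $|y(f_T)|\leq n\max|f_T|$. By conic duality \citep{BN01}, the dual optimum is attained and equals $\Phi_r$.

Evaluating the dual constraint at $0$ gives $\alpha^\star\geq0$. Evaluating it at $x\neq0$ gives $f(x)\leq\alpha^\star+u^\star(\supp(x))\leq z(\supp(x))$, so $z$ is stable. Finally, $\Sigma_n$ contains all nonnegative functions. Therefore every stable $z$ yields a dual feasible pair $(0,z)$ at level $n$.
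\end{proof}

We compare $\Phi_r$ with the relaxation of the same level for $\nu(N)$. Fix an integer $J\geq n$. Encode a plan with $J$ possibly empty teams by letting player $i$ choose either $0$ or a pair in $[J]\times(X_i\setminus\{0\})$, consisting of a team and an action. Let $F$ be the total profit as a function of these choices. Let $\overline\nu_r$ be the supremum of $y(F)$ over the corresponding moment cone of level $r$, subject to $y(1)=1$. Then
\begin{equation}\label{eq:relax}
\overline\nu_r\geq\nu(N),\qquad\overline\nu_n=\nu(N).
\end{equation}

\subsection{Rounding Dual Bounds to Plans}

Sampling teams and then resolving their conflicts is a standard way to round a fractional packing \citep[see, e.g.,][]{FFI15}. With terms of both signs, the probability that an interaction survives must be controlled from above as well as from below. We therefore let a player accept each offer with a probability that does not depend on the number of offers, up to a threshold. The threshold plays the role of the truncation in \citet{CW04}.

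\begin{lemma}\label{lem:round}
Let $y$ be feasible for \eqref{eq:P}. Let $0<\delta\leq J/n$, $\theta\in[0,1]$, and let $\ell\geq1$ be an integer. Put $\eta:=\delta^\ell/\ell!$. Then there are numbers $\pi_T\in[0,1]$ with $\pi_T\geq1-|T|\eta$ such that
$$\overline\nu_r\geq\delta\sum_T(\theta/\ell)^{|T|}\,\pi_T\,y(f_T).$$
\end{lemma}

\begin{proof}
Define $\mu(g):=(\delta/J)\,y(g)+(1-n\delta/J)\,g(0)$. Then $\mu\in\M_r$, $\mu(1)=1$, and $\mu(s_i)\leq\delta/J$.

Suppose first that $\mu$ is a probability distribution, and draw $x^1,\ldots,x^J$ independently from it. Player $i$ has an \emph{offer} from team $j$ if $x^j_i\neq0$. A player with more than $\ell$ offers stays out. Any other player accepts at most one offer, each with probability exactly $\theta/\ell$, using a private coin. A player who accepts the offer of team $j$ plays $x^j_i$ in that team. The outcome is a plan.

The probability that a given player has at least $\ell$ offers from teams other than $j$ is at most $\binom{J-1}{\ell}(\delta/J)^\ell\leq\eta$. Let $\pi_T$ be the probability that this happens to no member of $T$. That event is independent of $x^j$. Hence the expected contribution of $f_T$ to team $j$ is $(\theta/\ell)^{|T|}\pi_T\,\mu(f_T)$. Summing over $j$ and $T$ gives the claimed expression.

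For general $\mu$, replace the sample by the functional $\mu^{\otimes J}$ on $\PP_{2r}^{\otimes J}$. Its moment matrix is a Kronecker power of a positive semidefinite matrix, so it is nonnegative on squares of elements of $\PP_r^{\otimes J}$. Once the coins are fixed, the choice of player $i$ depends only on $x_i^1,\ldots,x_i^J$. Thus a function of the choices of $k$ players becomes an element of $\PP_k^{\otimes J}$, for every $k$. Applying $\mu^{\otimes J}$ and averaging over the coins therefore gives a feasible point of the program that defines $\overline\nu_r$. Each nonzero interaction involves at most $r$ players, and on those players $\mu$ is a probability distribution. So the computation above remains valid term by term.
\end{proof}

\begin{theorem}\label{th:conic}
Let $(N,\nu)$ have type $(p,m)$ with $m\geq p\geq2$. Let $z$ be the stable vector of Lemma~\ref{lem:dual} at level $r$, and define $\overline\nu_r$ with $J=n\lceil2p\log_2n\rceil$. Then
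$$z(N)\leq\begin{cases}2e\,\dfrac{pm}{m-p}\;\overline\nu_r&\text{if }m>p,\\[2ex]7\lceil2p\log_2n\rceil^{p-1}\,\overline\nu_r&\text{if }m=p.\end{cases}$$
In particular, the same factors bound $\Gamma(\nu)$.
\end{theorem}

\begin{proof}
Since $z(N)=\Phi_r$, it suffices to bound $y(f)$ for every feasible $y$. The last assertion then follows by taking $r=n$ in \eqref{eq:relax}.

Let $m>p$ and $\gamma:=1-p/m$. Apply Lemma~\ref{lem:round} with $\ell=1$, $\theta=e^{-1/m}$, and $\delta=\eta=\gamma/(2p)$. Interactions of order at most $p$ are nonnegative, and for them
$$\theta^{|T|}\pi_T\geq\theta^p(1-\gamma/2)\geq\theta^pe^{-\gamma}=1/e.$$
Interactions of order at least $m$ are nonpositive, and for them $\theta^{|T|}\pi_T\leq1/e$. All other interactions vanish. Hence $\overline\nu_r\geq\delta\,y(f)/e$, which is the first bound.

Let $m=p$. Apply Lemma~\ref{lem:round} with $\ell=\lceil2p\log_2n\rceil$, $\theta=1$, and $\delta=\ell/6$. Then $\eta\leq(e/6)^\ell\leq2^{-\ell}\leq n^{-2p}$. Split $f_T=f_T^+-f_T^-$ into its positive and negative parts. The first vanishes for $|T|>p$ and the second for $|T|<p$. Therefore
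\begin{equation}\label{eq:crit}
\overline\nu_r\geq\delta\ell^{-p}\Big(y(f)-p\eta\sum_{|T|\leq p}y(f_T^+)\Big).
\end{equation}
If $|T|\leq p$, all proper subsets of $T$ have nonnegative interactions, so $f_T(x)\leq f(x^T)\leq\nu(N)$. Thus $f_T^+\leq\nu(N)s_i$ for any $i\in T$, and $y(f_T^+)\leq\nu(N)$. There are at most $n^p$ such sets, and $p\eta n^p\leq1$. From \eqref{eq:crit} we obtain $y(f)\leq6\ell^{p-1}\overline\nu_r+\nu(N)\leq7\ell^{p-1}\overline\nu_r$.
\end{proof}

\begin{remark}\label{rem:hard}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule achieves the bound for $m=p=2$ with $\nu(N)$ in place of $\overline\nu_r$. Given a graph $(V,E)$, add a player $0$ and consider the binary game with $f=x_0\sum_{i\in V}x_i-n\sum_{ij\in E}x_ix_j$. It has type $(2,2)$, and $\nu(N)$ is the independence number of the graph. For every $\varepsilon>0$, this number is NP-hard to approximate within $n^{1-\varepsilon}$ \citep{Zuc07}.
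\end{remark}

\subsection{Arbitrary Types}

For $m<p$ we only need the general bound for superadditive games, due to \citet{BEM09}. We include a short proof with a weaker constant.

\begin{lemma}\label{lem:sqrt}
Every polynomial game satisfies $\Gamma(\nu)\leq2\sqrt n$.
\end{lemma}

\begin{proof}
Consider the profiles with positive profit and at most $\sqrt n$ participants. Scan them in order of decreasing profit, and select each one whose team is disjoint from those already selected. Pay every member of a selected team the whole profit of that team. This costs at most $\sqrt n\,\nu(N)$. It satisfies the constraint of each scanned profile, whose team meets a selected team of no smaller profit. An extra payment of $\nu(N)/\sqrt n$ to every player satisfies the constraints of all larger teams.
\end{proof}

\section{Stability under a Colorable Conflict Graph}\label{sec:conflict}

The \emph{conflict graph} of a game of type $(p,p)$ joins two players when they lie in a common set $T$ of size $p$ such that $f_T$ takes a negative value. Its chromatic number is small, for instance, when the players belong to a few sectors and these negative interactions never involve two players of one sector.

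In the proof of Theorem~\ref{th:conic}, the factor $\log n$ comes from bounding the truncation error one interaction at a time. We now bound it for a whole team at once. The tool is a weighted form of the relation between fractional block sensitivity and degree \citep{KT16,ABK21}. The proof, by composition with a Chebyshev polynomial, follows \citet{ABK21}. It uses Markov's inequality \citep{Che66}: if a polynomial of degree at most $D$ maps $[0,1]$ into an interval of length $\omega$, then its derivative is at most $D^2\omega$ in absolute value on $[0,1]$.

\begin{lemma}\label{lem:markov}
Let $G$ be a multilinear polynomial of degree at most $p$ whose values on $\{0,1\}^B$ lie in an interval of length $\omega$. Identify subsets of $B$ with their indicator vectors. If $O\subseteq B$ is random and $\Pr(i\in O)\leq\eta$ for all $i$, where $\eta>0$, then
$$|\E\,G(O)-G(\emptyset)|\leq3p^2\eta\,\omega.$$
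\end{lemma}

\begin{proof}
Let $a$ be a large integer, let $\mathsf T_a$ be the Chebyshev polynomial of degree $a$, and put
$$L:=\frac1{\sin^2(\pi/(2a))}\geq\frac{4a^2}{\pi^2},\qquad\varphi(s):=\frac{1-\mathsf T_a(1-2s/L)}2.$$
Then $\varphi(0)=0$, $\varphi(1)=1$, and $0\leq\varphi\leq1$ on $[0,L]$. Draw $R:=\lfloor a^2/(3\eta)\rfloor$ independent copies $O_1,\ldots,O_R$ of $O$. Since $1/3<4/\pi^2$, the law of large numbers lets us fix an outcome with two properties: each element of $B$ lies in at most $L$ copies, and the average of the $G(O_j)$ is $\E\,G(O)+o(1)$ as $a\to\infty$.

For $\xi\in\{0,1\}^R$, let $\Psi(\xi)$ be the value of $G$ at the point with coordinates $\varphi(\sum_{j:\,i\in O_j}\xi_j)$, $i\in B$. This point lies in $[0,1]^B$, so by multilinearity $\Psi$ takes values in the given interval. Moreover, $\Psi$ has degree at most $pa$, equals $G(\emptyset)$ at $0$, and equals $G(O_j)$ at the $j$th unit vector. The mean of $\Psi$ under independent Bernoulli variables of parameter $t$ is a polynomial in $t$ of degree at most $pa$. Its derivative at $0$ is $\sum_j(G(O_j)-G(\emptyset))$, which is at most $p^2a^2\omega$ in absolute value. Divide by $R$ and let $a\to\infty$.
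\end{proof}

\begin{theorem}\label{th:conflict}
Let $(N,\nu)$ have type $(p,p)$ with $p\geq2$, and let its conflict graph be $q$-colorable with $q\geq2$. Then
$$\Gamma(\nu)\leq12\cdot2^p\,\ell^{p-1},\qquad\text{where }\ \ell:=\max\big\{2^p,\lceil\log_2(12p^2(2q)^p)\rceil\big\}.$$
In particular, $\Gamma(\nu)=O((\log q)^{p-1})$ for fixed $p$, whatever the number of players.
\end{theorem}

\begin{proof}
Fix a proper coloring, and let the measure $y$ be optimal for \eqref{eq:P} at level $n$. Let $x$ have positive mass, and put $B:=\supp(x)$. Moving mass from $x$ to $x^S$ preserves feasibility, so
\begin{equation}\label{eq:maximal}
f(x^S)\leq f(x)\quad\text{for all }S\subseteq B.
\end{equation}
Group the terms of $f(x^S)=\sum_{T\subseteq S}f_T(x)$ as
$$f(x^S)=g(S)+h^+(S)-h^-(S).$$
Here $g$ collects the sets $T$ of size $p$ with $p$ different colors, $h^+$ collects the other sets of size at most $p$, and $-h^-$ collects the sets of size greater than $p$. By the type and the coloring, $h^+$ and $h^-$ have nonnegative coefficients. Put $W:=f(x)+h^+(B)+h^-(B)$. By \eqref{eq:maximal}, we have $f(x)\geq0$, $g(S)\leq W$ for all $S\subseteq B$, and $g(B)\geq-W$.

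We first bound $g$ from below. Identify the colors with distinct elements of a field $\mathbb F$ of characteristic two with $|\mathbb F|<2q$. Evaluate a uniformly random polynomial over $\mathbb F$ of degree less than $p$ at each color, and apply a fixed nonzero linear map $\mathbb F\to\mathbb F_2$. This gives one uniform bit per color. Any $p$ of the bits are independent, and all are zero with probability at least $(2q)^{-p}$. Given $S\subseteq B$, let $S'$ be obtained by complementing $S$ within each color class of $B$ whose bit is one. Each set $T$ that occurs in $g$ lies in $S'$ with probability $2^{-p}$. Since $W-g\geq0$,
$$(2q)^{-p}\,(W-g(S))\leq\E\,(W-g(S'))=W-2^{-p}g(B)\leq2W.$$
Thus the values of $g$ lie in an interval of length $2(2q)^pW$.

Now run the procedure of Lemma~\ref{lem:round} with the stated $\ell$, and with $\theta=1$, $\delta=\ell/6$, and $J=n\ell$. Afterwards, withdraw each color class from the plan independently with probability $1/2$. Condition on $x^j=x$, and let $O$ be the set of members of $B$ with at least $\ell$ other offers. Then $\Pr(i\in O)\leq\eta:=2^{-\ell}$.

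Given $O$, a set $T\subseteq B\setminus O$ with $c$ colors ends up in team $j$ with probability $2^{-c}\ell^{-|T|}$. Put $\kappa:=(2\ell)^{-p}$. This probability equals $\kappa$ for the terms of $g$. It is at least $2\kappa$ for those of $h^+$. It is at most $\kappa/2$ for those of $h^-$, because $\ell\geq2^p$. Hence the conditional expected profit of team $j$ is at least
$$\kappa\Big(\E\,g(B\setminus O)+2\,\E\,h^+(B\setminus O)-\tfrac12h^-(B)\Big).$$
Lemma~\ref{lem:markov}, applied to $G(O)=g(B\setminus O)$, gives
$$\E\,g(B\setminus O)\geq g(B)-6p^2\eta(2q)^pW\geq g(B)-W/2.$$
A union bound gives $\E\,h^+(B\setminus O)\geq(1-p\eta)h^+(B)\geq\frac34h^+(B)$. So the expected profit is at least
$$\kappa\Big(g(B)+\tfrac32h^+(B)-\tfrac12h^-(B)-\tfrac12W\Big)=\frac{\kappa f(x)}2.$$
Averaging over $x^j$ and summing over $j$ yields $\nu(N)\geq\delta\kappa\,\Phi_n/2$. The claim follows from Lemma~\ref{lem:dual}.
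\end{proof}

A game with $q$ players has a $q$-colorable conflict graph. By Proposition~\ref{prop:log} below, the order $(\log q)^{p-1}$ is therefore optimal.

\section{Games that Attain the Bounds}\label{sec:lower}

All games in this section are binary. Two of the constructions are easier to describe with divisible players, so we start with a lemma that converts them. For a polynomial $P$ in $H$ variables with $P(0)=0$, let $\|P\|$ be the sum of the absolute values of its coefficients. Call a finite family of vectors $u^j\in[0,1]^H$ with $\sum_ju^j\leq\mathbf 1$ a \emph{divisible plan}, and call its members teams. Let $V(P)$ be the supremum of $\sum_jP(u^j)$ over all divisible plans.

\begin{lemma}\label{lem:clone}
Let $P$ have degree $d$. Suppose that its monomials with positive coefficient have degree at most $p$, and those with negative coefficient have degree at least $m$. Let $K\geq1$ be an integer and $\varepsilon:=d^2\|P\|H/K$. Then there is a polynomial $f$ on $\{0,1\}^N$, where $N=[H]\times[K]$, that satisfies the sign conditions of type $(p,m)$ and for which
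$$\nu(N)\leq V(P)+\varepsilon,\qquad f(\mathbf 1_{I\times[K]})\geq P(\mathbf 1_I)-\varepsilon\quad\forall I\subseteq[H].$$
\end{lemma}

\begin{proof}
Call $\{a\}\times[K]$ the class $a$. Replace each monomial $u_{a_1}\cdots u_{a_k}$ of $P$ by $K^{-k}\sum x_{i_1}\cdots x_{i_k}$, where the sum runs over the tuples of distinct players with $i_l$ in class $a_l$ for every $l$. This preserves degrees and signs.

Consider a team that contains a fraction $u_a$ of each class $a$. If repeated players were allowed in the sums, its profit would be $P(u)$. The tuples that repeat a player in two given positions contribute at most $\|u\|_1/K$ to a monomial. Hence $|f(x)-P(u)|\leq d^2\|P\|\,\|u\|_1/K$. Over the teams of a plan, the norms $\|u\|_1$ add up to at most $H$.
\end{proof}

\subsection{Positive and Negative Interactions of the Same Order}

We need a small family of small sets whose sums control the $\ell_p$ norm. Using all sets of the required size would lose a factor $\log\log n$ in the base of the final bound.

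\begin{lemma}\label{lem:family}
Let $k$ be a power of two and $M:=k^p$. There is a family $\A$ of at most $e^{4pk}$ subsets of $[M]$, each of size less than $2k$, such that
$$\|t\|_p\leq4\max_{A\in\A}t(A)\quad\text{for all }t\in\R^M_+.$$
\end{lemma}

\begin{proof}
Let $s$ range over $1,2,4,\ldots,k$. For each $s$, partition $[M]$ into $s^{p-1}$ intervals of equal length. Let $\A$ consist of all unions $\bigcup_sA_s$, where $A_s$ is a set of size $s$ inside one interval of the $s$th partition. There are at most $s^{p-1}(e(k/s)^p)^s$ choices for $A_s$. Hence
$$\ln|\A|\leq p\sum_ss+p\sum_ss\ln(k/s)\leq2pk+2pk\ln2\leq4pk.$$

Given $t$, order its coordinates decreasingly. Let $\tau_s$ be the one of rank $s^p$, and put $\tau_{2k}:=0$. For each $s$, some interval of the $s$th partition contains $s$ of the $s^p$ largest coordinates. Thus one set $A\in\A$ contains, for every $s$, at least $s$ coordinates of value at least $\tau_s$. Integrating over level sets,
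$$t(A)\geq\sum_ss(\tau_s-\tau_{2s})\geq\frac12\sum_ss\tau_s.$$
On the other hand, $\|t\|_p^p\leq\sum_s(2s)^p\tau_s^p\leq(2\sum_ss\tau_s)^p$.
\end{proof}

The next game uses a quadratic penalty to keep profitable teams near a linear subspace. Combining such a penalty with copies of the variables is an idea from the lower bound of \citet{AMMN06}.

\begin{proposition}\label{prop:log}
For every $p\geq2$ there is $c_p>0$ such that, for all $n\geq p$, some binary game with $n$ players and interactions of order exactly $p$ has $\Gamma(\nu)\geq c_p(\log n)^{p-1}$.
\end{proposition}

\begin{proof}
Take $k$, $M$, and $\A$ from Lemma~\ref{lem:family}. Use a variable $v_a$ for each $a\in[M]$ and a variable $w_A$ for each $A\in\A$. With $\sigma:=\sum_av_a$, define the homogeneous polynomial
$$P(v,w):=\sum_{a\in[M]}v_a^p-M^2\sigma^{p-2}\sum_{A\in\A}\big(w_A-v(A)\big)^2.$$

Consider a divisible plan, and discard its teams with $P\leq0$. Since $\sum_av_a^p\leq\sigma^p$, each remaining team satisfies $v(A)\leq w_A+\sigma/M$ for all $A\in\A$. Let $t$ be the sum of the vectors $v$ of these teams. Their values $w_A$ add up to at most $1$, and their values $\sigma$ to at most $M$. Hence $t(A)\leq2$ for all $A\in\A$. The profit of the plan is at most $\sum_at_a^p$, so Lemma~\ref{lem:family} gives $V(P)\leq8^p$.

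For $a\in[M]$, consider the team in which $v$ is the $a$th unit vector and $w_A=\mathbf 1[a\in A]$. It has $P=1$. Each variable is used by fewer than $2k$ of these $M$ teams, so the weights $1/(2k)$ form a fractional packing. Apply Lemma~\ref{lem:clone} with the least $K$ for which $\varepsilon\leq1/2$. By \eqref{eq:packing},
$$\Gamma(\nu)\geq\frac{M}{4k(8^p+1)}=\frac{k^{p-1}}{4(8^p+1)}.$$

For fixed $p$, both $H=M+|\A|$ and $\|P\|\leq M+4k^2M^p|\A|$ are $e^{O(k)}$. So the game has at most $e^{b_pk}$ players, for some constant $b_p$. For large $n$, take the largest power of two $k\leq(\ln n)/b_p$ and add players who do not occur in $f$. The finitely many remaining values of $n$ are covered by $\Gamma(\nu)\geq1$, after decreasing $c_p$.
\end{proof}

\subsection{Negative Interactions of Higher Order}

In the next game the profitable teams are stars in a complete graph. Their profit is tuned to decay exponentially once they lose a fraction of order $(m-p)/(pm)$ of their edges.

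\begin{proposition}\label{prop:const}
For $m>p\geq2$, some binary game of type $(p,m)$ has $\Gamma(\nu)\geq\frac{pm}{240(m-p)}$.
\end{proposition}

\begin{proof}
Put $\gamma:=1-p/m\geq1/(p+1)$, so that $pm/(m-p)=p/\gamma$. If $p\leq15$, then $p/\gamma\leq240$ and any game of the type will do. Assume $p\geq16$, and let $h:=\lceil p/\gamma\rceil\geq16$. Use a variable $u_e$ for each edge $e$ of the complete graph on $h$ vertices. Let $t_v$ be the average of $u_e$ over the $h-1$ edges at the vertex $v$, and define
$$P(u):=\sum_vt_v^p-\frac{p}{m(h-1)}\sum_eu_e^m-2^mh\sum_{e\cap e'=\emptyset}u_eu_{e'}^{m-1}.$$
Each of the $h$ full stars has $P\geq\gamma$, and the weights $1/2$ on them form a fractional packing. We shall prove that
\begin{equation}\label{eq:V}
V(P)\leq28h\gamma^2/p.
\end{equation}
Lemma~\ref{lem:clone} with large $K$ and \eqref{eq:packing} then give $\Gamma(\nu)\geq p/(60\gamma)$.

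Consider a divisible plan whose teams all have $P>0$. Call a vertex $v$ a \emph{center} of a team if $t_v>2/3$, and call an edge \emph{weak} for the team if $u_e\leq1/2$. Fewer than two thirds of the edges at a center are weak, so at least five are not. A team with two centers would thus have two disjoint edges that are not weak. The last term of $P$ would then be less than $-h$, and $P$ would be negative. So each team has at most one center. For each $v$, the values $t_v$ add up to at most $1$ over the teams. Hence different teams have different centers, and the terms $t_v^p$ in which $v$ is not a center of the team total at most
\begin{equation}\label{eq:small}
h(2/3)^{p-1}\leq\frac{11h}{p(p+1)^2}\leq\frac{11h\gamma^2}p.
\end{equation}
Here we used that $p(p+1)^2(2/3)^{p-1}$ is below $11$ at $p=16$ and decreases from there on.

Now take a team with center $v$. Let $\rho<2/3$ be the fraction of weak edges at $v$, and let $a$ be the average of $u_e$ over the other edges at $v$. Then $a>2/3$, and
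$$t_v\leq(1-\rho)a+\rho/2\leq(1-\rho/4)a.$$
By convexity, the part of the team's profit not counted in \eqref{eq:small} is at most
$$(1-\rho/4)^pa^p-\frac pm(1-\rho)a^m\;\leq\;\gamma(1-\rho)\left(\frac{(1-\rho/4)^p}{1-\rho}\right)^{1/\gamma}\leq\;\gamma\exp\Big(-\frac{p\rho}{8\gamma}\Big).$$
The first inequality maximizes over $a>0$. The second uses $1/(1-\rho)\leq\exp(2\rho)$ and $p\geq16$.

Order the teams that have a center by increasing $\rho$. The edge between two centers is weak for at least one of the two teams. So the first $j$ teams have at least $\binom j2$ weak edges at their centers in total, and the $j$th team has $\rho\geq(j-1)/(2h)$. These teams therefore contribute at most
$$\gamma\sum_{j\geq0}\exp\Big(-\frac{pj}{16\gamma h}\Big)\leq\gamma\Big(1+\frac{16\gamma h}p\Big)\leq\frac{17h\gamma^2}p.$$
Together with \eqref{eq:small}, this proves \eqref{eq:V}.
\end{proof}

\subsection{Negative Interactions of Lower Order}

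When $m<p$, a team can be made worthless as soon as it loses one member.

\begin{proposition}\label{prop:sqrt}
For $1\leq m<p$ and $h\geq5$, some binary game of type $(p,m)$ with $m\binom h2$ players has $\Gamma(\nu)\geq h/2$.
\end{proposition}

\begin{proof}
Use a binary variable $u_e$ for each edge of the complete graph on $h$ vertices. With sums over unordered pairs of distinct edges, let
$$Q(u):=\sum_{e\cap e'\neq\emptyset}u_eu_{e'}-h^3\sum_{e\cap e'=\emptyset}u_eu_{e'}-\frac{h-3}2\sum_eu_e.$$
The first sum is less than $h^3$, so an edge set with two disjoint edges has $Q<0$. A set of $s$ pairwise intersecting edges is a triangle or lies in a star, and it has $Q=s(s-h+2)/2$. Hence $Q$ is positive only on the $h$ full stars, where it equals $(h-1)/2$.

Give each edge $e$ a class of $m$ players, and write $x_T:=\prod_{i\in T}x_i$. In $Q$, replace each linear monomial $u_e$ by the product of the variables in the class of $e$. Replace each monomial $u_eu_{e'}$ by that product times one variable in the class of $e'$. To obtain $f$, subtract
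$$h^3\sum_{(T,i)}x_T(1-x_i),$$
where the sum runs over the sets $T$ of $m$ players and the players $i\notin T$ whose class meets $T$. All monomials of $f$ have degree $m$ or $m+1\leq p$, so the game has type $(p,m)$.

A team with fewer than $m$ members earns $0$. Any other team that is not a union of classes pays the penalty and has negative profit. On unions of classes, $f$ agrees with $Q$. Thus only the $h$ stars are profitable. Any two of them intersect, so $\nu(N)=(h-1)/2$. The weights $1/2$ on the stars form a fractional packing, and \eqref{eq:packing} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds are Theorem~\ref{th:conic} and Lemma~\ref{lem:sqrt}. The lower bounds in i) and ii) are Propositions~\ref{prop:const} and~\ref{prop:log}, where for $n<p$ we use $\Gamma_n(p,p)\geq1$. For iii), apply Proposition~\ref{prop:sqrt} with $h=\lfloor\sqrt{2n/m}\rfloor\geq5$ and add players who do not occur in $f$.
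\end{proof}

\section{Conclusion}\label{sec:conclusion}

For polynomial games with compact action sets and team formation, the order of the worst-case cost of stability is now known for every type $(p,m)$. Bounded degree alone does not help, since quadratic games with participation costs already reach the order $\sqrt n$. If no negative interaction has lower order than a positive one, the cost is at most polylogarithmic for fixed $p$. It is bounded independently of the number of players if, in addition, the two ranges of orders are disjoint or the conflict graph has bounded chromatic number.

The bounds also extend the use of conic prices to these nonconvex games. With finite action sets, the dual of one moment relaxation always gives stable payments. For $m\geq p$, their total exceeds the relaxed worth of the grand coalition by at most the factors of Theorem~\ref{th:conic}, at every level of the hierarchy that covers the interactions.

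\subsection*{Future research}
The constants in Theorem~\ref{th:main} are not sharp, and for $m=p$ the joint dependence on $p$ and $n$ remains open. The proof of Theorem~\ref{th:conflict} uses the optimality of each team in \eqref{eq:maximal}, and we do not know whether the result holds at fixed levels of the hierarchy. It would also be useful to identify subclasses in which $\overline\nu_r$ is close to $\nu(N)$ for small $r$, since Theorem~\ref{th:conic} then gives a tractable rule with a guarantee relative to the true worth.

\end{document}
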